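# Minimizing Nearest-Neighbor Entropy Estimates in High Dimension: Overfitting Turns Rényi Entropy into Shannon Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the outcome of minimizing the generalized nearest-neighbor estimator of Rényi entropy over linear maps from $\mathbb R^D$ to $\mathbb R^d$, given $n$ samples from a smooth distribution and $D=o(n)$. The minimum is a consistent estimate exactly when $D\log n/n\to0$. When this ratio has a positive finite limit, the estimator overfits near every map, and the overfitted value converges to a new entropy functional, which we identify. When the ratio diverges, the overfitted value is the *Shannon* entropy plus an explicit offset that does not depend on the density, whichever Rényi order was used. The minimizer can therefore be right even though the minimum tends to $-\infty$. Minimum-entropy regression is consistent throughout the optimal range $D=o(n)$. In independent subspace analysis, adding sufficiently many pure noise coordinates can turn an inconsistent procedure into a consistent one.

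## 1 Introduction

We study entropy estimators in their role as objective functions. They are optimized in projection pursuit (Huber, 1985), semi-parametric regression (Wolsztynski et al., 2005), image registration (Hero et al., 2002), and independent component and subspace analysis (Learned-Miller and Fisher, 2003; Stögbauer et al., 2004; Póczos and Lőrincz, 2005).

Pál, Póczos and Szepesvári (2010), henceforth PPS, proved that the power-weighted length of a nearest-neighbor graph, with a fixed number of neighbors, gives a consistent estimator of Rényi entropy. Their motivation came largely from these applications. However, their theorems and the later refinements concern one distribution at a time. An optimizer examines a continuum of transformed samples and picks the one with the smallest estimate. Since the estimator reacts to displacements as small as the distance between neighbors, the optimizer can exploit accidents of the sample that a smoothed criterion would never see.

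Our first contribution is the exact size of this effect for linear maps (Theorem 2). It is governed by
$$\kappa_n=\frac{D\log n}{n}.$$
The effect vanishes if and only if $\kappa_n\to0$. For each finite limit of $\kappa_n$, we give a variational formula for the overfitted value.

The second contribution concerns $\kappa_n\to\infty$. Here the estimate diverges, and we determine it up to an additive $o(1)$. Its dependence on the distribution is through Shannon entropy alone. PPS asked how their estimator could be made to reach Shannon entropy by moving the order $\alpha$ toward $1$. Under high-dimensional minimization, it does so with $\alpha$ fixed.

The third contribution is a pair of consistency theorems for the minimizer (Theorems 4 and 5). Both hold in a regime where uniform convergence, the usual route to such theorems, is false.

The lower bounds rest on exponential moments of the graph length. For the upper bounds, we plant an atypical local pattern in the projected sample, show by a second moment calculation that some map produces it, and amplify the probability by concentration. The proofs are collected in the appendix.

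Section 2 sets up the problem, and Section 3 introduces the graph and a function associated with it. Section 4 states the main theorem, and Section 5 applies it. Sections 6 and 7 discuss related work and open problems.

## 2 The Formal Definition of the Problem

Fix $d\ge1$ and $\alpha\in(0,1)$, and let $p=d(1-\alpha)$. The Rényi and Shannon entropies of a density $f$ are
$$H_\alpha(f)=\frac1{1-\alpha}\log\int f^\alpha,\qquad H_1(f)=-\int f\log f .$$
We observe i.i.d. copies $X_1,\dots,X_n$ of $X\in\mathbb R^D$. Both $D\ge2d$ and the law of $X$ may depend on $n$. For a $D\times d$ matrix $W$, let $f_W$ be the density of $W^\top X$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption (R).** There is a constant $K$ such that, for all $n$ and every matrix $V$ with $d$ or $2d$ orthonormal columns, $V^\top X$ has a positive $C^1$ density $g$ satisfying
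$$g(y)\le Ke^{-|y|^2/K},\qquad |\nabla\log g(y)|\le K(1+|y|). \tag{1}$$

For example, (R) holds if $X=X'+\sigma Z$, where $X'$ is uniformly sub-Gaussian in all directions, $Z$ is independent and standard normal, and $\sigma>0$ is fixed. The gradient bound is then Proposition 2 of Polyanskiy and Wu (2016). The coordinates of $X'$ may depend on each other arbitrarily.

Let $\mathcal W$ be the set of $D\times d$ matrices with all singular values in $[1/K,K]$. The constant $K$ may be enlarged freely. Our goal is to describe the minima over $\mathcal W$ of the entropy estimate computed from $W^\top X_1,\dots,W^\top X_n$.

## 3 Generalized Nearest-Neighbor Graphs

Fix a finite non-empty set $S$ of positive integers, and let $k=\max S$. For a finite family $V$ of points in $\mathbb R^d$, let $R_j(x)$ be the distance from $x\in V$ to its $j$-th nearest neighbor. Put
$$L(V)=\sum_{x\in V}\sum_{j\in S}R_j(x)^p .$$
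Repeated points are allowed, and missing neighbors contribute zero. If $\mathcal U_N$ consists of $N$ i.i.d. uniform points in $[0,1]^d$, then $L(\mathcal U_N)/N^\alpha$ converges to a constant $\gamma>0$ (PPS, Theorem 1). Writing $L(W)=L(W^\top X_1,\dots,W^\top X_n)$, the estimator of PPS is
$$\widehat H(W)=\frac1{1-\alpha}\log\frac{L(W)}{\gamma n^\alpha}.$$

The constant $\gamma$ describes typical samples. To describe exceptional ones, define
$$Z_N(s)=\mathbb E\,e^{-sN^{1-\alpha}L(\mathcal U_N)},\qquad \Lambda_N(s)=-\frac1N\log Z_N(s),$$
and the constants
$$\rho=\frac k{k+1},\qquad \theta=\frac{\rho}{1-\alpha},\qquad A=\int_{(\mathbb R^d)^k}e^{-L(0,x_1,\dots,x_k)}\,dx,\qquad a=\rho-\frac{\log(A/k!)}{k+1}.$$

**Theorem 1 (Function $\Lambda$).** *The limit $\Lambda(s)=\lim_N\Lambda_N(s)$ exists for every $s\ge0$. It is concave and strictly increasing. Moreover, $\Lambda(s)/s\to\gamma$ as $s\to0$, and $\Lambda(s)=\theta\log s+a+o(1)$ as $s\to\infty$.*

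For $0\le\kappa<\infty$, set
$$\Psi_f(t)=\int f\,\Lambda(tf^{\alpha-1}),\qquad \Phi_\kappa(f)=\sup_{t>0}\frac{\Psi_f(t)-\kappa}{t},\qquad H_{\alpha,\kappa}(f)=\frac1{1-\alpha}\log\frac{\Phi_\kappa(f)}\gamma .$$
We have $H_{\alpha,0}=H_\alpha$, and $H_{\alpha,\kappa}<H_\alpha$ for $\kappa>0$ (Lemma 8).

## 4 Minima of the Entropy Estimator

**Theorem 2 (Exact Overfitting).** *Assume (R), $D/n\to0$ and $\kappa_n\to\kappa\in[0,\infty]$. Define*
$$h_n(f)=\begin{cases}H_{\alpha,\kappa}(f),&\kappa<\infty,\\[4pt] H_1(f)+c_*-\dfrac{D\log n}{\rho n-D},&\kappa=\infty,\end{cases}\qquad c_*=\frac{\log(\theta/\gamma)}{1-\alpha}+\frac{a-\theta}{\rho}.$$

*(a) For every $\varepsilon>0$, with probability tending to one, $\widehat H(W)\ge h_n(f_W)-\varepsilon$ for all $W\in\mathcal W$.*

*(b) For every deterministic sequence $W_n\in\mathcal W$,*
$$\min_{\|W-W_n\|\le D/n}\widehat H(W)=h_n(f_{W_n})+o_P(1).$$

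Thus $h_n$ is the lower envelope of the objective, and it is nearly attained within distance $D/n$ of any prescribed map.

**Corollary 3 (Threshold).** *Assume (R) and $D/n\to0$, and let $W$ range over matrices with orthonormal columns. Then $\min_W\widehat H(W)-\min_WH_\alpha(f_W)\to0$ in probability if and only if $\kappa_n\to0$.*

Informally, at the resolution $n^{-1/d}$ of the graph there are $n^D=e^{\kappa_nn}$ distinguishable maps near any given one. The optimizer can therefore produce any local pattern whose probability exceeds $e^{-\kappa_nn}$. When $\kappa_n$ is large, the best pattern consists of tight clusters of $k+1$ points, all of about the same diameter. The chance of joining a cluster near $y$ is proportional to $f(y)$. The log-probability of the whole pattern thus involves $\sum_i\log f(y_i)$, which is how Shannon entropy enters.

The pole at $D=\rho n$ matches an interpolation threshold. Splitting the sample into groups of at least $k+1$ points and collapsing each group imposes $n-\lfloor n/(k+1)\rfloor$ linear equations on each column of $W$. If $D$ exceeds this number by $d$, some $W$ with orthonormal columns has $L(W)=0$.

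## 5 Consistency of the Minimizer

### 5.1 Minimum-Entropy Regression

We observe $n$ copies of $(Z,Y)$ with $Y=\Theta_0^\top Z+\xi$. The noise $\xi\in\mathbb R^d$ has a fixed unknown law and is independent of $Z\in\mathbb R^{D-d}$. Suppose $\|\Theta_0\|\le K-1$. Let $\widehat\Theta$ minimize $L(Y_1-\Theta^\top Z_1,\dots,Y_n-\Theta^\top Z_n)$ over $\|\Theta\|\le K$.

**Theorem 4 (Consistency for Regression).** *If $(\xi,Z)$ satisfies (R) and $D/n\to0$, then $\|\widehat\Theta-\Theta_0\|\to0$ in probability, for every $\alpha$ and $S$.*

The range cannot be enlarged: with Gaussian design and noise, no estimator is uniformly consistent unless $D=o(n)$.

### 5.2 Application to Independent Subspace Analysis

Let $X=O(\mathbf S^1,\dots,\mathbf S^m,Z)$, where $O$ is an unknown orthogonal matrix and $Z$ is standard normal in $\mathbb R^{D-md}$. All blocks are independent. The sources $\mathbf S^j\in\mathbb R^d$ have fixed laws with mean zero and identity covariance. Each is a sub-Gaussian vector plus independent, non-degenerate isotropic Gaussian noise.

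For identifiability, assume that the density of $\mathbf S=(\mathbf S^1,\dots,\mathbf S^m)$, divided by the standard normal density, is not constant along any direction. Let $\widehat W=(\widehat W_1,\dots,\widehat W_m)$ minimize
$$\sum_{j=1}^m\widehat H(W_j)-\tfrac12\log\det(W^\top W)$$
over matrices $W$ whose blocks $W_j$ each have orthonormal columns.

**Theorem 5 (Consistency through Overfitting).** *Suppose $D/n\to0$ and $\kappa_n\to\infty$. Then, in probability, the largest principal angle between the span of $\widehat W$ and the source subspace tends to zero. So does the Shannon mutual information of $\widehat W_1^\top X,\dots,\widehat W_m^\top X$ for a fresh observation $X$.*

*If instead $\kappa_n\to0$, then for every $\alpha$ there is such a model, with $m=d=1$, in which the angle stays bounded away from zero.*

The second statement reflects the known fact that Rényi entropy is not always a valid separation criterion (Pham et al., 2008). The first shows that appending $D$ noise coordinates, with $n/\log n\ll D\ll n$, removes this defect for the global minimizer.

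## 6 Further Related Works

For a single distribution, nearest-neighbor entropy estimation is well understood. Penrose and Yukich (2011) treat unbounded supports, Berrett et al. (2019) obtain efficiency, and Jiao et al. (2018) obtain nearly minimax rates. Consistency of minimum-entropy regression has been studied with kernel estimators in fixed dimension (Wolsztynski et al., 2005; Fan et al., 2016). Hofmeyr (2026) uses nearest neighbors to find informative projections. We know of no earlier determination of the minima of a fixed-$k$ estimator in growing dimension.

The closest line of work asks which *empirical distributions* can be produced by projecting a random cloud (Diaconis and Freedman, 1984; Bickel et al., 2018; Montanari and Zhou, 2022). There, spurious structure first appears when $D$ is proportional to $n$. Throughout our range, every projection has an accurate empirical distribution function. The spurious structure that we describe lies at the scale of neighboring points, and it appears earlier by a factor of $\log n$.

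Several of our tools have precedents. Seppäläinen and Yukich (2001) obtained large deviation principles for Euclidean functionals from near-additivity, and the existence part of Theorem 1 follows that pattern. Amplifying a weak second moment bound by concentration is due to Frieze (1990). The near-independence of distinct maps resembles the local random energy behavior of number partitioning (Borgs et al., 2009). We also use the method of types and the exponential formula for set partitions.

## 7 Conclusions and Open Problems

We have found the lower envelope of the nearest-neighbor entropy estimator over linear maps for all $D=o(n)$. As the dimension grows, the envelope passes from Rényi entropy to Shannon entropy.

Our results concern global minimizers. We give no algorithm for finding them. It would be interesting to know whether any polynomial-time method can overfit when $D=o(n)$.

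We have not treated the rank-based mutual information estimator of PPS, or singular sources. The regime in which $D/n$ converges to a point of $(0,\rho)$ is also open, as is the rate of convergence of the minimizer.

## A Basic Properties and the Function $\Lambda$

Positive constants $C,c$ may change from line to line. They may depend on fixed auxiliary parameters, but never on $n$ or $W$.

We use the growth and smoothness bounds of PPS: for $V,V'$ in a cube of side $r$,
$$L(V)\le Cr^p|V|^\alpha,\qquad |L(V)-L(V')|\le Cr^p|V\triangle V'|^\alpha. \tag{2}$$
They extend to repeated points by continuity. We also use their concentration theorem, in the form $\Pr[L(\mathcal U_N)\le(\gamma-\varepsilon)N^\alpha]\le e^{-c_\varepsilon N}$ for large $N$. Two further properties follow from the definition:
$$L\Big(\bigcup_jV_j\Big)\le\sum_jL(V_j)\ \text{ if every }|V_j|>k,\qquad L(WB)\le\|B\|^pL(W). \tag{3}$$

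Let $\mathcal F$ be the set of densities on $\mathbb R^d$ with locally Lipschitz logarithm that satisfy (1) almost everywhere, with a suitably enlarged constant. It contains $f_W$ for all $W$ in a fixed neighborhood of $\mathcal W$. It is compact in the supremum norm, and its members are at least $ce^{-C|y|^2}$. Weak convergence in $\mathcal F$ implies uniform convergence. Hence $\|f_W-f_{W'}\|_\infty\to0$ uniformly as $\|W-W'\|\to0$.

**Lemma 6 (Cluster Bound).** *Let $g$ be a density with $\sup g+\int g^{1/(k+1)}\le C$. For $n>k$ and all sufficiently large $t$,*
$$\int e^{-tn^{1-\alpha}L(y)}\prod_{i=1}^ng(y_i)^{1/(k+1)}\,dy\le e\sqrt n\,\exp\!\big(-n[\theta\log t+a-Ct^{-c}]\big).$$

*Proof.* Put $x=t^{-1/(1-\alpha)}/n$. Join every point to all of its $k$ nearest neighbors. Each connected component has more than $k$ points, and $L$ is additive over components. Let $w_j$ be the integral of the same integrand, with the same coefficient $tn^{1-\alpha}$, over connected configurations of $j$ points.

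For $j=k+1$, bound the geometric mean of the $g(y_i)$ by their arithmetic mean. Translation invariance and scaling then give $w_{k+1}\le Ax^k$. For general $j$, a connected configuration has a spanning tree with $\sum_e|e|^p\le kL$. Summing over the $j^{j-2}$ trees and integrating along their edges gives $w_j\le j!\,C^jx^{j-1}$.

By the exponential formula, the sum over set partitions is at most
$$n!\,\zeta^{-n}\exp\Big(\sum_{j>k}w_j\zeta^j/j!\Big)\qquad\text{for any }\zeta>0 .$$
Choose $\zeta^{k+1}=nk!/(Ax^k)$. Then $\zeta x=O(t^{-c})$, so the series is at most $n/(k+1)+Cnt^{-c}$. The claim follows from $n!\le e\sqrt n(n/e)^n$. ∎

**Lemma 7 (Fixed Block Size).** *Fix $N=(k+1)J$. As $s\to\infty$,*
$$\Lambda_N(s)=\theta\log s+a_N+o(1),\qquad s\Lambda_N'(s)\to\theta .$$
*Moreover, $a_N\to a$ as $N\to\infty$, and $\sup_{s\ge0}Z_N(s/2)/Z_N(s)<\infty$.*

*Proof.* Put $x=s^{-1/(1-\alpha)}/N$. We claim that
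$$Z_N(s)\sim\frac{N!}{J!\,(k+1)!^J}(Ax^k)^J .$$
The upper bound follows from the preceding proof, since partitions with fewer than $J$ parts contribute $O(x^{N-J+1})$. For the lower bound, restrict to $J$ clusters of size $k+1$ and diameter below $\eta/3$, at distance at least $\eta$ from each other and from the boundary. Different partitions give disjoint events. Let $s\to\infty$ and then $\eta\to0$.

The claim gives the expansion and the bound on the ratio. Stirling's formula gives $a_N\to a$, and concavity of $\Lambda_N$ gives the limit of the derivative. ∎

*Proof of Theorem 1.* Let $n=m^dN$ with $N>k$, and divide the unit cube into $m^d$ equal subcubes. Each receives exactly $N$ points with probability at least $e^{-2n\log N/N}$. By (3),
$$\Lambda_n(s)\le\Lambda_N(s)+2\log N/N .$$
By (2), this holds for arbitrary $n$ up to an error $o(1)$. Hence the limit $\Lambda$ exists and obeys the same bound. The functions $\Lambda_N$ are concave, nondecreasing and uniformly Lipschitz, so the convergence is locally uniform.

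Jensen's inequality gives $\Lambda(s)\le\gamma s$, and concentration gives $\Lambda(s)\ge\min\{(\gamma-\varepsilon)s,c_\varepsilon\}$. This settles $s\to0$. As $s\to\infty$, the upper bound follows from Lemma 7, and the lower bound from Lemma 6 with $g$ uniform on the cube. Finally, an unbounded concave nondecreasing function is strictly increasing. ∎

**Lemma 8 (The Limiting Entropies).** *On $\mathcal F$, the functional $H_{\alpha,\kappa}$ is finite and continuous. It is also continuous in $\kappa>0$. It equals $H_\alpha$ for $\kappa=0$ and is strictly smaller for $\kappa>0$. If $f,f*\nu\in\mathcal F$ and the probability measure $\nu$ is not a point mass, then $H_{\alpha,\kappa}(f*\nu)>H_{\alpha,\kappa}(f)$ and $H_1(f*\nu)>H_1(f)$.*

*Proof.* The ratio $\Psi_f(t)/t$ decreases continuously from $\gamma\int f^\alpha$ to $0$, while $\Psi_f(t)\to\infty$. The ratio is strictly below $\gamma\int f^\alpha$ for every $t>0$, because $f$ takes arbitrarily small positive values. Thus $\Phi_0(f)=\gamma\int f^\alpha$. For $\kappa>0$, the supremum is positive, attained, and smaller than $\Phi_0(f)$. Continuity in $\kappa$ follows from convexity.

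The function $(v,z)\mapsto z\Lambda(v/z)$ is concave and strictly increasing in $v$. Hence $\varphi_t(z)=z\Lambda(tz^{\alpha-1})$ is strictly concave. Since $0\le\varphi_t(z)\le t\gamma z^\alpha$, subadditivity gives $|\Phi_\kappa(f)-\Phi_\kappa(g)|\le\gamma\int|f-g|^\alpha$.

For the last assertion, apply Jensen's inequality to $\varphi_t$ at a maximizing $t$, to $z^\alpha$, or to $-z\log z$. Equality would make $f$ periodic. ∎

## B The Lower Bound

Let $\Omega_n$ be the event that $\max_i|X_i|\le C\sqrt{D+\log n}$ and
$$\sup_{W,P}\Big|\frac1n\#\{i:W^\top X_i\in P\}-\Pr[W^\top X\in P]\Big|\le(D/n)^{1/4}, \tag{4}$$
where $P$ ranges over axis-parallel boxes. Then $\Pr[\Omega_n]\to1$. The first condition follows from sub-Gaussianity and a net of the sphere. The second is the Vapnik–Chervonenkis theorem for intersections of $2d$ half-spaces, a class of dimension $O(D)$.

**Lemma 9 (Perturbation).** *Fix $f\in\mathcal F$ and $\varepsilon,\tau>0$, and let $\delta=\delta_n\to0$. For any $v$, the probability that $\Omega_n$ holds and some $W\in\mathcal W$ has $\|f_W-f\|_\infty\le\tau/2$ and $L(W)\le v$ is at most*
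$$\delta^{-Dd}e^{o(n)}\sup_{W'}\Pr\big[\Omega_n,\ L(W')\le(1+\varepsilon)v+\varepsilon n\delta^p\big].$$
*The supremum is over $W'$ within distance $\delta$ of $\mathcal W$ with $\|f_{W'}-f\|_\infty\le\tau$.*

*Proof.* Fix a sample in $\Omega_n$ and such a $W$. Let $W'=W+\sigma G$, where $G$ has i.i.d. standard normal entries and $\sigma=c_\varepsilon\delta/\sqrt{D+\log n}$. Point $i$ moves by $r_i=\sigma|G^\top X_i|$. Each of its first $k$ neighbor distances grows by at most $r_i+\max_jr_j$, where $j$ ranges over its original $k$ neighbors.

We have $(x+y)^p\le(1+\varepsilon)x^p+C_\varepsilon y^p$ and $\mathbb E_Gr_i^p\le C(c_\varepsilon\delta)^p$. For small $c_\varepsilon$, Markov's inequality therefore gives, with probability at least $1/2$,
$$\|W'-W\|_F\le\delta,\qquad L(W')\le(1+\varepsilon)v+\varepsilon n\delta^p .$$
The density of $W'$ is at most $\sigma^{-Dd}$, so the matrices with these two properties have Lebesgue measure at least $\sigma^{Dd}/2$. All eligible $W'$ lie in a Frobenius ball of volume at most $(C/\sqrt D)^{Dd}$. The ratio of these volumes is at least $\delta^{Dd}e^{-o(n)}$, because $(1+\log n/D)^D\le n$. Markov's inequality and Fubini's theorem finish the proof. ∎

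**Lemma 10 (Exponential Moments).** *Fix $f\in\mathcal F$ and $\varepsilon>0$. Let $t$ be either constant or tending to infinity. Put $\Psi^*=\Psi_f(t)$ in the first case and $\Psi^*=\theta\log t+\rho H_1(f)+a$ in the second. For sufficiently small $\tau$ and large $n$, uniformly in $W'$ as in Lemma 9,*
$$\mathbb E\big[\mathbf 1_{\Omega_n}e^{-tn^{1-\alpha}L(W')}\big]\le e^{-n(\Psi^*-\varepsilon)} .$$

*Proof.* Let $V=(y_i)$ be the projected sample.

*Constant $t$.* Tile a large fixed cube by small fixed cubes $Q$ of side $h$. Let $V_Q'$ consist of the points in $Q$ whose $k$-nearest-neighbor ball leaves $Q$. For any $r>0$, such a point either lies within $r$ of $\partial Q$ or has $R_k\ge r$. By (4), there are at most $Crn+o(n)$ points of the first kind. There are at most $Cr^{-d}$ of the second kind. So $|V_Q'|=o(n)$.

In the graph on $V\cap Q$, the edges leaving points of $V_Q'$ contribute at most $L(V_Q')+C=o(n^\alpha)$. The other points keep their neighbor distances. Therefore, on $\Omega_n$,
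$$L(V)\ge\sum_QL(V\cap Q)-o(n^\alpha).$$

Now condition on which cube each point falls in. For small $h$ and $\tau$, the conditional densities are at most $(1+\varepsilon/3)h^{-d}$. A cube with $nh^dz$ points contributes the factor
$$(1+\varepsilon/3)^{nh^dz}\exp\big(-nh^d\varphi_t(z)+o(n)\big).$$
By (4), $z$ is close to the value of $f$ on $Q$. Multiplying these factors produces a Riemann sum for $\Psi_f(t)$, which proves the bound.

*$t\to\infty$.* We have $f_{W'}\le f+\tau$, and $\log(f+\tau)$ is bounded and continuous. Thus (4) gives
$$\frac1n\sum_i\log f_{W'}(y_i)\le\int f_{W'}\log(f+\tau)+o(1)\le-H_1(f)+\varepsilon/2 .$$
The last inequality holds for small $\tau$, since the Gaussian envelope gives $\int|f_{W'}-f|\le C\sqrt\tau$. Write $f_{W'}=f_{W'}^{\rho}f_{W'}^{1/(k+1)}$. Apply the last display to the first factor and Lemma 6 to the second. ∎

*Proof of Theorem 2(a).* By compactness of $\mathcal F$ and continuity of the entropies, it suffices to treat $f_W$ in a small neighborhood of one $f$.

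If $\kappa<\infty$, take $w<\Phi_\kappa(f)$ and choose $t$ with $\Psi_f(t)-tw>\kappa$. Put $v=wn^\alpha$ and $\delta=n^{-1/d}$, so that $\delta^{-Dd}=e^{\kappa_nn}$. For small $\varepsilon$, Lemma 10 and Markov's inequality show that the bound in Lemma 9 tends to zero.

If $\kappa=\infty$, fix a real number $\eta$ and define $u,t,\delta$ by
$$\rho u+\rho H_1(f)+a-\theta=\kappa_n+\frac Dnu+\eta,\qquad t=e^{(1-\alpha)u},\qquad \delta=(ne^u)^{-1/d}. \tag{5}$$
Then $u\sim\kappa_n/\rho$, so $t\to\infty$ and $t=n^{o(1)}$. Direct substitution gives
$$n\delta^p=\frac{n^\alpha}t,\qquad \delta^{-Dd}=e^{n\kappa_n+Du},\qquad \frac1{1-\alpha}\log\frac{\theta}{\gamma t}=h_n(f)-\frac\eta\rho+o(1). \tag{6}$$
Take $\eta>0$ and $v=\theta n^\alpha/t$. The bound in Lemma 9 becomes $\exp(-n[\eta-O(\varepsilon)-o(1)])$, which tends to zero for small $\varepsilon$. Since $\eta$ is arbitrary, (6) proves the claim. ∎

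## C Planted Configurations

In Appendices C and D, assume $\kappa>0$. Passing to a subsequence, assume also that $f_{W_n}\to f$. Fix $\varepsilon\in(0,1/(10d)]$, put $\beta=\varepsilon/10$, and fix a multiple $N$ of $k+1$. Let $t$ be constant or as in (5).

### C.1 Construction

Let $\mathcal K=[-R,R]^d$, where $R$ is a sufficiently small multiple of $\sqrt{\log n}$. Every density in $\mathcal F$ then exceeds $n^{-\beta/2}$ within distance one of $\mathcal K$, and has mass at most $n^{-c}$ outside $\mathcal K$. Adjusting $R$ slightly, tile $\mathcal K$ by cubes $Q$ of side $h=n^{(\beta-1)/d}$, which we call *districts*. Put
$$m_Q(W)=\Big\lfloor\Big(\frac nN\int_Qf_W\Big)^{1/d}\Big\rfloor\ge n^c .$$

Draw $W=W_n+\omega G/(2\sqrt{Dd})$, where $\omega=D/n$ and $G$ is a standard Gaussian matrix. Let $\pi$ be its law conditioned on $\|W-W_n\|_F\le\omega$, and then on the most likely value $(m_Q)$ of the vector $(m_Q(W))$. This vector takes at most $\exp(n^{1-\beta/2})$ values, so the conditioning event has probability $e^{-o(n)}$.

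Set $n'=N\sum_Qm_Q^d$, and let $\bar f$ be the density equal to $Nm_Q^d/(n'h^d)$ on each $Q$. For $\pi$-almost every $W$,
$$0\le n-n'\le n^{1-c},\qquad \bar f/f_W=1+O(n^{-c})\ \text{ on }\mathcal K. \tag{7}$$
In particular, $\bar f\to f$ pointwise under a Gaussian envelope.

Generate $n'$ points in three steps.

1. Divide each district into $m_Q^d$ equal cubes, called *blocks*. Independently in each block, place a scaled copy of a configuration $x\in([0,1]^d)^N$ drawn with density $e^{-sN^{1-\alpha}L(x)}/Z_N(s)$, where $s=t\bar f^{\alpha-1}$.
2. View each district as a torus and translate its contents by an independent uniform vector.
3. List all the points in uniformly random order.

Write $\bar\Psi(t)=\int\bar f\,\Lambda_N(t\bar f^{\alpha-1})$.

**Lemma 11 (Planted Law).** *There is a permutation-symmetric probability density $q$, vanishing outside a set $E\subset\mathcal K^{n'}$, such that $\lambda(z)=q(z)/\prod_i\bar f(z_i)$ has the following properties. We set $\lambda=0$ outside $E$.*

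*(i) $\log\lambda\le n\,[\bar\Psi(t)-t\bar\Psi'(t)+2\log N/N+o(1)]$.*

*(ii) Every $z\in E$ has $L(z)\le n^\alpha[\bar\Psi'(t)+o(1/t)]$.*

*(iii) Every $z\in E$ has $\prod_i\bar f(z_i)\ge e^{-Cn}$, and at most $C$ points in any ball of radius $4n^{-1/d}$.*

*(iv) Tile $\mathbb R^d$ by translates of a rectangular box of any orientation, with diameter at most $n^{-\beta/d}$ and volume at least $n^{-1+\varepsilon/2}$. The average of $\lambda$ over any product $P_1\times\dots\times P_{n'}$ of tiles is at most $\exp(n^{1-c})$.*

*Proof.* Let $\mathcal E$ be the sum of $sN^{1-\alpha}L(x)$ over all blocks. Its mean is $n't\bar\Psi'(t)$. Its summands are independent and have bounded variances, by the last assertion of Lemma 7. Hence, with probability tending to one,
$$|\mathcal E-n't\bar\Psi'(t)|\le n^{2/3}. \tag{8}$$

Because of step 2, the number $n_P$ of points in a box $P$ has mean $n'\int_P\bar f$. Districts are independent and contain $O(n^\beta)$ points each. There is a family of $n^C$ boxes such that every box of diameter at most one meeting $\mathcal K$ lies in a member whose volume is larger by at most $1/n$. Bernstein's inequality and a union bound over this family show that, with probability tending to one,
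$$n_P\le(1+n^{-\beta})\,n'\!\int_P\bar f+n^{3\beta}\qquad\text{for all such }P. \tag{9}$$
Let $q$ be the density of the output conditioned on (8) and (9). Let $E$ be the set of outputs compatible with these conditions.

(i) Given the translations, the unconditioned density divided by $\prod_i\bar f(z_i)$ equals, on its support,
$$\frac{n'^{\,n'}}{n'!}\Big(\frac{N!}{N^N}\Big)^{n'/N}\exp\big(n'\bar\Psi(t)-\mathcal E\big).$$
Apply Stirling's bounds and (8), and average over the translations. Conditioning costs at most a factor of two.

(ii) Before translation, the values of $L$ on the blocks sum to $\mathcal E/(tn'^{\,1-\alpha})$. The blocks that are cut by a district boundary contain at most $n^{1-c}$ points in total. Apply (3) to the uncut blocks and (2) to the remaining points. The error is at most $n^{\alpha-c}=o(n^\alpha/t)$.

(iii) We have $\sum_i\log\bar f(z_i)=-n'H_1(\bar f)$, and every block has side at least $cn^{-1/d}$.

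(iv) At most $n^{1-c}$ tiles meet $\mathcal K$. Consider a product of tiles that meets $E$, in which tile $P$ occurs $n_P$ times. By symmetry and the standard bound on multinomial coefficients, its $q$-probability is at most
$$\frac{\prod_Pn_P!}{n'!}\le\exp(n^{1-c})\prod_{i=1}^{n'}\frac{n_{P_i}}{n'} .$$
Take a $W$ satisfying (7). For a tile meeting $\mathcal K$, we have $n'\int_Pf_W\ge cn^{9\beta/2}$, which dominates the additive term in (9). By (1), (7) and (9),
$$n_P/n'\le(1+n^{-c})\operatorname{vol}(P)\inf_{P\cap\mathcal K}\bar f .$$
Substituting this into the previous display proves (iv). ∎

### C.2 Choice of Parameters

Write $M=\sup\lambda$.

*Case $\kappa<\infty$.* Fix $\kappa'\in(0,\kappa)$ and $\eta>0$. Choose $\varepsilon$ with $\kappa'<(1-2\varepsilon)\kappa$, and let $\Psi_N(t)=\int f\Lambda_N(tf^{\alpha-1})$. By Lemma 7, the continuous function $\Psi_N-t\Psi_N'$ runs from $0$ to $\infty$. Choose $t$ at which it equals $\kappa'$. Then $\Psi_N'(t)=(\Psi_N(t)-\kappa')/t$.

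The functions $\Psi_N(t)/t$ are decreasing and uniformly bounded. They converge pointwise to a continuous function vanishing at infinity, hence uniformly on every $[t_0,\infty)$. For small $t$, the quotient $(\Psi_N(t)-\kappa')/t$ is negative. So for large $N$ we have $\Psi_N'(t)<\Phi_{\kappa'}(f)+\eta$. Lemma 11 and dominated convergence now give, for large $N$ and then large $n$,
$$M\le e^{(1-3\varepsilon/2)\kappa n},\qquad \sup_EL\le(\Phi_{\kappa'}(f)+\eta)n^\alpha. \tag{10}$$

*Case $\kappa=\infty$.* Take $\varepsilon=1/(10d)$, and use (5) with $\eta<0$. Since $\bar f$ is bounded, $s\to\infty$ uniformly over the blocks. Lemma 7 gives
$$\bar\Psi(t)=\rho u+\rho H_1(f)+a_N+o(1),\qquad t\bar\Psi'(t)\to\theta .$$
For large $N$, Lemma 11 and (6) yield
$$M\le\delta^{-Dd}e^{-|\eta|n/2},\qquad \sup_EL\le(\theta+o(1))\,n\delta^p. \tag{11}$$

## D The Second Moment

Put $\lambda_W=\lambda(W^\top X_1,\dots,W^\top X_{n'})$. By (7),
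$$\mathbb E\lambda_W=\exp(O(n^{1-c})),\qquad \mathbb E\lambda_W\lambda_{W'}\le Me^{o(n)}. \tag{12}$$

For $W,W'$ drawn from $\pi$, write
$$W'=WB+VT,$$
where $V$ has $d$ orthonormal columns, all orthogonal to those of $W$. Then $B=I+o(1)$ and $\|T\|=o(1)$. With $y=W^\top X$ and $\xi=V^\top X$, we have $W'^\top X=B^\top y+T^\top\xi$. The joint density $g$ of $(y,\xi)$ satisfies (1) with a larger constant.

**Lemma 12 (Close Pairs Are Rare).** *For independent $W,W'\sim\pi$, uniformly in $r>0$,*
$$\Pr[\|T\|\le r]\le r^{(D-d)d}e^{o(n)},\qquad \Pr[|\det T|\le r]\le r^{D-2d}e^{o(n)} .$$

*Proof.* Fix $W$, and remove the conditioning of $W'$ at a cost of $e^{o(n)}$. Then $VT$ is a shifted Gaussian matrix whose columns lie in a space of dimension $D-d$. A shifted Gaussian vector in $\mathbb R^j$ with coordinate variance $\sigma^2$ has norm at most $r$ with probability at most $(Cr/(\sigma\sqrt j))^j$. Since $(C/\omega)^{Dd}=e^{o(n)}$, the first bound follows.

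By Gram–Schmidt, $|\det T|$ is a product of $d$ factors. Given the earlier columns, each factor is the norm of such a vector in dimension at least $D-2d+1$. Integrating the small-ball bound gives $\mathbb E|\det T|^{-(D-2d)}\le(C/\omega)^{Dd}$. Now apply Markov's inequality. ∎

**Lemma 13 (Distant Pairs).** *If $|\det T|\ge n^{-1+\varepsilon}$, then $\mathbb E\lambda_W\lambda_{W'}\le\exp(n^{1-c})$.*

*Proof.* Put $\zeta=n^{-\varepsilon/(4d)}$. To a matrix with singular value decomposition $U\Sigma U'^\top$, associate the tiling by translates of $\zeta U\Sigma[0,1)^d$. Use the tiling of $B^{-\top}T^\top$ for $y$, and that of $T^\top$ for $y'=B^\top y+T^\top\xi$. Both satisfy the conditions of Lemma 11(iv). On any product of two tiles, $(y,\xi)$ varies by at most $C\zeta$.

Bound the joint density of $(y,y')$ by its supremum on each product of two tiles, and apply Lemma 11(iv) to both factors $\lambda$. After changing variables back to $(y,\xi)$, we obtain
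$$\mathbb E\lambda_W\lambda_{W'}\le\exp(2n^{1-c})\Big(\int_{\mathbb R^{2d}}\sup_{|w|\le C\zeta}g(z+w)\,dz\Big)^{n'} .$$
By (1), the integral is at most $\int g(z)e^{C\zeta(1+|z|)}dz\le1+C\zeta$. ∎

**Lemma 14 (Breaking the Clusters).** *Let $\kappa=\infty$ and $\ell=n^{-1/d}$. There is a constant $C_1>1$ such that, whenever $\delta\le r\le\min\{\|T\|,\ell\}$,*
$$\mathbb E\lambda_W\lambda_{W'}\le M\,C_1^n(\delta/r)^{n/5}.$$

*Proof.* Choose $e$ with $|e|\le1$ such that $w=T^\top e$ has length $r$. In the integral defining the expectation, replace each $\xi_i$ by $\xi_i+\tau_ie$, and average over uniform $\tau\in[0,1]^{n'}$. We have $g(y,\xi+\tau_ie)\le Ce^{-c|\xi|^2}$, and $\int\lambda\le e^{Cn}$ by Lemma 11(iii). Therefore
$$\mathbb E\lambda_W\lambda_{W'}\le M\,C^n\sup_{y'}\Pr_\tau\big[(y'_i+\tau_iw)_i\in E\big].$$

Fix $y'$ for which this probability is positive. By Lemma 11(iii), the graph joining points of $y'$ at distance at most $2\ell$ has bounded degree. It therefore contains at most $C^n$ forests.

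By (11), in any configuration in $E$ at least half of the points have a neighbor within $C\delta$. So there is a forest with $\lceil n/5\rceil$ edges of length at most $C\delta$. Since $\delta=o(\ell)$, it is one of the forests just counted. For a fixed forest, integrating out leaves one at a time bounds the probability by $(C\delta/r)^{\lceil n/5\rceil}$. A union bound completes the proof. ∎

**Proposition 15 (Hitting the Planted Set).** *There is a deterministic finite set $\mathcal G$ of matrices within distance $D/n$ of $W_n$ such that*
$$\Pr\big[(W^\top X_i)_{i\le n'}\in E\text{ for some }W\in\mathcal G\big]\ge\exp(-n^{1-c}).$$

*Proof.* We first show that the $\pi\otimes\pi$-average of $\mathbb E\lambda_W\lambda_{W'}$ is at most $\exp(n^{1-c})$. By Lemma 13, only pairs with $|\det T|<n^{-1+\varepsilon}$ need attention. By Lemma 12, these have probability at most $\exp(-(1-\varepsilon)\kappa_nn+o(n))$. If $\kappa<\infty$, their contribution tends to zero by (10) and (12).

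If $\kappa=\infty$, use (11) and split these pairs into three classes.

- If $\|T\|\le C_1^6\delta$, the probability is at most $\delta^{Dd}e^{o(n)}$. By (12), the contribution is at most $e^{-|\eta|n/2+o(n)}$.
- If $r\le\|T\|\le2r$ with $C_1^6\delta\le r\le\ell$, Lemmas 12 and 14 bound the contribution by
$$e^{-|\eta|n/2+o(n)}\,C_1^n(r/\delta)^{Dd-n/5}\le e^{-|\eta|n/2+o(n)},$$
since eventually $Dd\le n/30$. There are $O(\log n)$ dyadic values of $r$.
- If $\|T\|>\ell$, the determinant condition gives probability at most $\ell^{Dd}e^{\varepsilon\kappa_nn+o(n)}$. By Lemma 14, the contribution is at most
$$C_1^n(\ell/\delta)^{-n/6}e^{\varepsilon\kappa_nn+o(n)} .$$
This tends to zero, because $\ell/\delta=e^{u/d}$, $u\ge\kappa_n\to\infty$, and $\varepsilon=1/(10d)$.

Now draw sufficiently many independent matrices from $\pi$ that the diagonal terms in the second moment of their average are negligible. For some realization $\mathcal G$, the average $\bar\lambda$ of $\lambda_W$ over $\mathcal G$ satisfies $\mathbb E\bar\lambda^2\le\exp(n^{1-c})$. The proposition follows from (12) and $\Pr[\bar\lambda>0]\ge(\mathbb E\bar\lambda)^2/\mathbb E\bar\lambda^2$. ∎

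## E Concentration and the Upper Bound

**Lemma 16 (Amplification).** *With probability tending to one, some $W\in\mathcal G$ has $L(W)\le\sup_EL+n^{\alpha-c}$.*

*Proof.* Let $c_0\in(0,1)$ be a value of $c$ for which (7) and Proposition 15 both hold. For a fixed $b\ge1$, define
$$F=\min_{W\in\mathcal G,\,z\in E}\ \sum_{i\le n'}\Big[\mathbf 1\{W^\top X_i\ne z_i\}+\big(|W^\top X_i|-\sqrt dR\big)_+^b\Big].$$
Then $\Pr[F=0]\ge\exp(-n^{1-c_0})$.

Let $F_i$ be the same minimum with the $i$-th summand omitted. Choose a minimizer $W^{(i)}$ that does not depend on $X_i$. Then
$$0\le F-F_i\le1+|W^{(i)\top}X_i|^b .$$
Consequently, $U_i=\mathbb E[F-F_i\mid X_1,\dots,X_i]$ is nonnegative, and its second moment given $X_1,\dots,X_{i-1}$ is at most a constant $C_b$. The $i$-th martingale difference of $F$ is $U_i$ minus its conditional mean. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
$$\mathbb Ee^{-s(F-\mathbb EF)}\le e^{C_bns^2/2}\qquad(s\ge0).$$
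Thus $\Pr[F=0]\le\exp(-(\mathbb EF)^2/(2C_bn))$, and so $\mathbb EF=O(n^{1-c_0/2})$. With probability tending to one, $F\le n^{1-c_0/3}$.

Take a minimizing pair $(W,z)$. The last $n-n'$ observations are independent of $W$, so their projections have norm at most $\log n$ with probability tending to one. The full projected sample then differs from $z$ in $O(n^{1-c_0/3})$ points, and both lie in a cube of side $O(n^{1/b})$. By (2),
$$L(W)\le L(z)+Cn^{p/b+\alpha(1-c_0/3)}.$$
Choose $b>6p/(\alpha c_0)$. ∎

*Proof of Theorem 2(b).* Part (a), with a larger $K$, gives the lower bound. For the upper bound, we may pass to a subsequence on which $f_{W_n}\to f$.

If $0<\kappa<\infty$, combine Lemma 16 with (10), and let $\kappa'\uparrow\kappa$ and $\eta\downarrow0$. If $\kappa=\infty$, combine it with (11) and (6), and let $\eta\uparrow0$. The error $n^{\alpha-c}$ is negligible because $t=n^{o(1)}$.

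If $\kappa=0$, take $W=W_n$. With probability tending to one, all projected points have norm at most $\log n$. Fix a large integer $r$. Form one group from the points in $[-r,r]^d$, and one from each unit lattice cube outside it that holds more than $k$ points. The ungrouped points contribute $O(\log^{d+p}n)$.

By (1) and (2), the outer groups contribute at most $\varepsilon_rn^\alpha$ in expectation, where $\varepsilon_r\to0$ as $r\to\infty$. Couple the projected sample with a sample from $f$ so that they differ in $o_P(n)$ points. By (2) and the consistency theorem of PPS for boundedly supported densities, the inner group contributes at most $(\gamma\int f^\alpha+o_P(1))n^\alpha$. Add the contributions using (3), and let $r\to\infty$. ∎

## F Consistency of the Minimizer

*Proof of Corollary 3.* Pass to a subsequence on which $\kappa_n$ converges in $[0,\infty]$. A matrix within $o(1)$ of one with orthonormal columns can be orthonormalized by a right factor $I+o(1)$. By (3), this raises $\widehat H$ by at most $o(1)$. Theorem 2 therefore gives $\min\widehat H=\min h_n(f_W)+o_P(1)$. By Lemma 8 and compactness, $H_\alpha-h_n$ vanishes if $\kappa=0$, and otherwise is eventually bounded below on $\mathcal F$ by a positive constant. ∎

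*Proof of Theorem 4.* Again assume that $\kappa_n$ converges. The residual at $\Theta$ is $W_\Theta^\top(\xi,Z)$, where $W_\Theta$ has upper block $I$ and lower block $\Theta_0-\Theta$. Apply Theorem 2(b) at $W_{\Theta_0}$, and restore the upper block by a right factor $I+o(1)$. The resulting parameter is feasible. Together with part (a), this gives
$$h_n(f_{W_{\widehat\Theta}})\le h_n(f_\xi)+o_P(1).$$

Consider any feasible sequence with $\|\Theta_n-\Theta_0\|\ge\eta>0$. The laws of $(\Theta_0-\Theta_n)^\top Z$ are tight, and each has a one-dimensional marginal with density at most $C/\eta$. Hence no subsequential limit $\nu$ is a point mass. Along such a subsequence, the residual densities converge in $\mathcal F$ to $f_\xi*\nu$. By Lemma 8, $h_n(f_{W_{\Theta_n}})-h_n(f_\xi)$ stays bounded away from zero. Therefore $\Pr[\|\widehat\Theta-\Theta_0\|\ge\eta]\to0$. ∎

*Proof of Theorem 5.* The model satisfies (1) for marginals of every fixed dimension. Apply Theorem 2 to each block, orthonormalizing as above. The offsets in $h_n$ cancel, and we obtain
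$$\sum_jH_1(f_{\widehat W_j})-\tfrac12\log\det(\widehat W^\top\widehat W)\le H_1(\mathbf S)+o_P(1).$$
The left side equals the mutual information in the statement plus $H_1(V^\top X)$, where $V=\widehat W(\widehat W^\top\widehat W)^{-1/2}$.

Let $B$ be the source block of $O^\top V$. Then $V^\top X$ has the law of $B^\top\mathbf S+(I-B^\top B)^{1/2}Z'$, with $Z'$ independent and standard normal. This channel preserves the standard normal law and the identity covariance. The data processing inequality for relative entropy therefore gives $H_1(V^\top X)\ge H_1(\mathbf S)$.

Equality requires the density ratio of $\mathbf S$ to be a function of the channel output when the input is standard normal. If $B$ is not orthogonal, the conditional law of that input given the output is non-degenerate in some direction. The ratio would then be constant in that direction, contrary to assumption. Since the entropy is continuous on the compact set $\{\|B\|\le1\}$, the matrix $B$ approaches the orthogonal group and the mutual information tends to zero.

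For the last assertion, let $\phi$ be the standard normal density. Since $\phi^{\alpha-1}$ is not a quadratic polynomial, some small, smooth, compactly supported perturbation of $\phi$ preserves mass, mean and variance while increasing $H_\alpha$. By Fatou's lemma, the increase survives adding a little Gaussian noise and rescaling to unit variance. Use the resulting law for the source. When $\kappa_n\to0$, Theorem 2 gives $H_\alpha(f_{\widehat W})\le H_\alpha(\phi)+o_P(1)$, by comparison with a noise direction. By continuity, $\widehat W$ stays away from the source direction. ∎
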